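# Wigner–Dyson Statistics of the Dirac Spectrum in Two-Dimensional QED with Many Flavors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the eigenvalues of the two-dimensional Dirac operator in a weak Gaussian Abelian gauge field converge locally to the sine process of the unitary ensemble. The field variance $g$ tends to zero, the torus has side between $g^{-1+\kappa}$ and $g^{-1-\kappa}$ for a small $\kappa>0$, and the energy is bounded and at least $g^{\kappa}$. This range includes tori much larger than the mean free path. The result applies to the massless Schwinger model, a theory without a chiral condensate, when the number of flavors $N_f=\pi/g$ and the volume grow together in this way.

## 1 Introduction

The use of random matrices for Dirac spectra is usually justified by the spontaneous breaking of chiral symmetry [1,2]. That argument needs a nonzero spectral density $\rho(0)$. Akemann, Damgaard, Magnea and Nishigaki [3] asked whether random matrix theory still computes anything when $\rho(0)=0$. They pointed to theories with many flavors and to Abelian theories, and proposed multicritical matrix models as candidates. The step from a gauge theory to a matrix model was left as a conjecture.

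The simplest theory of both kinds is the Schwinger model [4] with $N_f\ge2$ massless flavors. Its condensate vanishes, and one expects $\rho(\lambda)\sim\lambda^{(N_f-1)/(N_f+1)}$ below the photon mass $\mu$ [5]. Simulations find the level spacings of the unitary ensemble in this model, even among low eigenvalues [7,8]. Random matrix spacings had earlier been observed in lattice QCD [6]. The same operator describes Dirac fermions in a random vector potential [9], where the numerical findings are similar [10].

We derive this behavior from the gauge theory itself. Let $N_f\to\infty$ on a torus of side $L$, with
$$
N_f^{1-\kappa}\le \mu L\le N_f^{1+\kappa},\qquad N_f^{-\kappa}\le\lambda/\mu\le \text{const},
$$
where $\kappa>0$ is a small absolute constant. We show that the unfolded Dirac eigenvalues around $\lambda$ converge to the sine process. The energy may tend to the origin on the scale $\mu$. The levels concerned have index of order $\lambda^2L^2$, so the result says nothing about the very lowest eigenvalues, which are the subject of the multicritical conjecture.

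The mean free path is of order $N_f/\lambda$, and $L$ may exceed it by a power of $N_f$. The system is then a diffusive metal, for which Wigner–Dyson statistics is the classical prediction of Efetov and of Altshuler and Shklovskii [11]. Such statistics has been proved for Wigner matrices and correlated versions of them [12,13], and for band matrices of growing width [14]. In those models each state is coupled through a growing number of independent random variables. Valkó and Virág [15] obtained the orthogonal class for weakly disordered Schrödinger operators on long thin boxes, using transfer matrices. Quantum diffusion beyond the mean free path is known for the Anderson model [16,17], but on energy scales far above the level spacing. We know of no earlier proof of Wigner–Dyson statistics for a local random operator with a fixed number of components on a square larger than its mean free path.

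We work in momentum space. The idea that a two-dimensional disordered system resembles a random matrix on the energy shell is due to Magnen, Poirot and Rivasseau, and was developed by Bellissard [18]. In the diffusive regime this matrix has many more entries than there are relevant Fourier modes of the field, so its entries are strongly dependent. Our main new step is a selection rule: a product of resolvent entries has negligible expectation unless its incoming and outgoing momenta agree one by one. Translation invariance alone would only require their sums to agree. The stronger rule holds because all diffuson and cooperon modes but one are massive.

The surrounding strategy of a local law, a comparison and a small Gaussian component is the familiar one [12]. We also borrow the moment method of [19], the iterated expansion in an unmatched index of [20], and the use of eigenvector overlaps in a comparison argument from [21].

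Section 2 treats a general Gaussian gauge field. Section 3 deduces the result for the Schwinger model, and section 4 contains the conclusions. Two elementary lemmas are proved in the appendices.

## 2 Dirac Operators in a Gaussian Gauge Field

Let $\sigma=(\sigma_1,\sigma_2)$ and $\sigma_3$ be the Pauli matrices. On the square torus of side $L$, for $a\in\mathbb R^2$ and a real continuous function $\phi$, put
$$
D=e^{-\sigma_3\phi}D_0\,e^{-\sigma_3\phi},\qquad D_0=\sigma\cdot(-i\nabla+2\pi a/L).\tag{2.1}
$$
For smooth $\phi$ this is $D_0-\sigma\cdot A$, with $A=(\partial_2\phi,-\partial_1\phi)$. It is self-adjoint with discrete spectrum $\{\lambda_j\}$. We take $\phi=\sum_{q\ne0}\hat\phi(q)e^{iq\cdot x}$ to be the stationary centered Gaussian field with
$$
\mathbb E|\hat\phi(q)|^2=\frac{g\,S(|q|^2)}{L^2|q|^2},\qquad q\in\tfrac{2\pi}L\mathbb Z^2\setminus\{0\}.\tag{2.2}
$$
Here $S>0$ is a fixed smooth function on $[0,\infty)$ with $|S^{(j)}(u)|\le C_j(1+u)^{-1-j}$ for all $j\ge 0$.

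**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Fix $S$ and $\lambda_+>0$. Let $g\to0$, and let $L,\lambda,a$ depend on $g$ in any way such that*
$$
g^{-1+\kappa}\le L\le g^{-1-\kappa},\qquad g^\kappa\le\lambda\le\lambda_+ .
$$

*(i) The points $x_j=\frac{\lambda L^2}{2\pi}(\lambda_j-\lambda)$ converge in law to the determinantal process with kernel $\frac{\sin\pi(x-y)}{\pi(x-y)}$.*

*(ii) Let $f$ be continuous on the unit torus. Then $\int f(x/L)|\psi(x)|^2dx\to\int f$ in probability, uniformly over the normalized eigenfunctions $\psi$ with $|x_j|\le g^{-1/20}$.*

The rest of this section contains the proof.

### 2.1 The momentum-space matrix

Put $Q=g^{-\kappa}$. We write $X\preceq Y$, or $X=O_*(Y)$, if $|X|\le Q^CY$ for all small $g$, with an exponent $C$ independent of $\kappa,S,\lambda_+$ and $a$. This notation absorbs constants and logarithms. Only finitely many exponents occur, and $\kappa$ is fixed at the end so that all these powers $Q^C$ are below $g^{-1/1000}$.

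Bounds on random quantities hold outside an event of probability $O(g^N)$ for every $N$. All quantities whose expectations we take have polynomially bounded second moments, so these events can be ignored.

Set
$$
K=\frac L{2\pi},\qquad R=\lambda K,\qquad \varrho=2\pi R,\qquad s(q)=\frac g{4\pi^2}S(|q|^2/K^2).
$$
The operator $KD$ acts on momenta $p\in\mathbb Z^2+a$. We study it near the energy $R$, where the free level density is $\varrho$. We have $K\preceq R$ and $1/R\preceq g\preceq1/R$. Moreover $s(q)\asymp g$ for $|q|\le4R$, and
$$
|\nabla^js(q)|\le C_j\,gK^{-j}(1+|q|/K)^{-2}.
$$

We make three modifications.

1. We remove from $\phi$ the modes with $|q|>2R^{10}$, in the new units. By the Gaussian bound on each dyadic block, their sum has supremum norm at most $R^{-8}$. By (2.1) and the min-max principle for singular values, each eigenvalue changes by a factor $1+O(R^{-8})$.
2. We add to $A$ an independent longitudinal field with the same variances. This is a gauge transformation. The potential is now a trigonometric polynomial of supremum norm $O_*(R^{1/2})$.
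3. We compress to $\mathcal P=\{p\in\mathbb Z^2+a:|p|\le R^{10}\}$. Near the energy $R$, the discarded block contributes $O_*(R^{-9})$ to the Schur complement.

Altogether the eigenvalues near $R$ move by $O(R^{-3})$. Up to the gauge transformation, the resolvent at $z$ near $R$ with $\operatorname{Im}z\ge1/R$ also changes by $O(R^{-3})$ in norm.

We are left with a finite matrix $H=\sigma\cdot p+V$ of $2\times2$ blocks, where
$$
\mathbb E\,V_{pc}\otimes V_{db}=\mathbf 1[p-c=b-d\ne0]\;s(p-c)\,\sigma_\mu\otimes\sigma_\mu .\tag{2.3}
$$
The index $\mu=1,2$ is summed throughout this section.

Call a centered Gaussian Hermitian matrix $V$ *admissible* if its covariance differs from (2.3) by a term that vanishes unless $p-c=b-d$ and has norm at most $R^{-1/2}s(p-c)$. The estimates of sections 2.4–2.6 hold uniformly for admissible $V$.

### 2.2 The Born approximation

Introduce the weights
$$
h(p)=\frac1{1+\big||p|-R\big|},\qquad B(k)=1+\frac R{1+|k|}+\Big(\frac R{1+\big||k|-2R\big|}\Big)^{1/2}.
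$$
Unless stated otherwise, momenta are summed over $\mathcal P$, and momentum transfers $q$ over $\mathcal P-\mathcal P$.

**Lemma 1.** *Uniformly in $p,k,x\in\mathbb R^2$,*
$$
\sum_cs(p-c)h(c)\preceq1,\qquad\sum_ch(c)h(c+k)\preceq B(k),\tag{2.4}
$$
$$
\sum_cs(p-c)h(c)B(c-x)\preceq1,\qquad\sum_qs(q)B(q)^2\preceq R.\tag{2.5}
$$
*If $F$ is smooth and supported in $R/2\le|c|\le2R$, then, in polar coordinates $(r,\vartheta)$,*
$$
\Big|\sum_cF(c)-\int F\Big|\le CR^{1/2}\iint\big(|\Delta^2F|+|\partial_\vartheta\Delta^2F|\big)\,dr\,d\vartheta.\tag{2.6}
$$

The proof is in appendix A. We shall often use the consequence
$$
\sum_{q,b}s(q)\,h(p-q)\,h(b-q)\,h(b)\preceq1.\tag{2.7}
$$

Define the Born self-energy and the corresponding propagator by
$$
\Sigma(p)=\int_{\mathbb R^2}\frac{2R\,s(p-c)}{|c|^2-R^2-i0}\,dc,\qquad M_p=(\sigma\cdot p-R-\Sigma(p))^{-1}.
$$
The function $\Sigma$ is radial, with $\Sigma\preceq1$ and $\nabla\Sigma\preceq1/R$. Writing $n=(\cos\vartheta,\sin\vartheta)$, we have
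$$
\operatorname{Im}\Sigma(p)=\pi R\oint s(p-Rn)\,d\vartheta>0.\tag{2.8}
$$
This is of order $gR$ for $|p|\le2R$. Hence $M_p\preceq h(p)$ and $\operatorname{Im}M_p\preceq h(p)^2$.

Let $\Sigma_*$ be the value of $\Sigma$ at $|p|=R$, and put $\Gamma=\operatorname{Im}\Sigma_*$. Up to a constant, $\Gamma$ is the ratio of $L$ to the mean free path. Finally, set
$$
\mathcal S[X]_{pb}=\sum_{q\ne0}s(q)\,\sigma_\mu X_{p-q,b-q}\,\sigma_\mu .
$$

**Lemma 2.** *Regard $M$ and $\Sigma$ as block diagonal matrices. Then $\mathcal S[M]=\Sigma+r$, where $r$ is diagonal and $r_p\preceq R^{-1/2}$.*

*Proof.* We have $\sigma_\mu M_c\sigma_\mu=2\zeta/(|c|^2-\zeta^2)$ with $\zeta=R+\Sigma(c)$. Since
$$
\Sigma(c)-\Sigma_*\preceq\min\big(1,\big||c|-R\big|/R\big),
$$
replacing $\Sigma(c)$ by $\Sigma_*$ changes the sum by $O_*(1/R)$. So does including the term $c=p$ and the terms outside $\mathcal P$.

Next we replace the sum by an integral, using a smooth radial partition of unity on the scale $R$. Near the shell the error is $O_*(R^{-1/2})$ by (2.6). Elsewhere it is $O_*(1/R)$, by the bound on the gradient of the summand.

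The resulting integral is a Cauchy transform in $|c|$ of a function that is smooth on the scale $R$. Its $\zeta$-derivative is therefore $O_*(1/R)$ near $R$, up to the real axis. Moving $\zeta$ from $R+\Sigma_*$ to $R+i0$ costs $O_*(1/R)$ and gives $\Sigma(p)$. ∎

### 2.3 Diffusons and cooperons

Write $M^+=M$ and $M^-=M^*$. For $k\in\mathbb R^2$ and signs $\epsilon,\epsilon'$, the ladder operator acts on $2\times2$ matrix functions by
$$
(\mathcal L_k^{\epsilon\epsilon'}F)(p)=\sum_{c\ne p}s(p-c)\,\sigma_\mu M^\epsilon_cF(c)M^{\epsilon'}_{c+k}\sigma_\mu .\tag{2.9}
$$
In applications $c$ is further restricted by $c+k\in\mathcal P$ or by $-c-k\in\mathcal P$. This has no effect on the following proof.

**Lemma 3.** *Let $-1\le\theta\le1$. Suppose that $\epsilon=\epsilon'$, or $|k|\ge1$, or $\theta\le0$. Then $\|(1-\theta\mathcal L_k^{\epsilon\epsilon'})^{-1}\|\preceq1$ in the supremum norm.*

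*Proof.* By (2.4), $\|\mathcal L\|\preceq B(k)/R$. This settles the case $|k|\ge R^{1/10}$, so let $|k|<R^{1/10}$.

Let $\chi$ be a smooth radial cutoff to $\big||c|-R\big|\lesssim R^{1/5}$. Put
$$
P_c=\tfrac12\Big(1+\frac{\sigma\cdot c}{|c|}\Big),\qquad m^+(c)=\frac1{|c|-R-\Sigma_*},\qquad m^-=\overline{m^+}.
$$
On the support of $\chi$ we have $M_c^\epsilon=m^\epsilon(c)P_c+O_*(1/R)$ and $P_{c+k}=P_c+O(R^{-9/10})$. Also $\sigma_\mu P_c\sigma_\mu=1$. Therefore $\mathcal L=\mathcal L'+O_*(R^{-1/5})$, where
$$
(\mathcal L'F)(p)=\sum_cs(p-c)\chi(c)\,m^\epsilon(c)\,m^{\epsilon'}(c+k)\operatorname{tr}(P_cF(c))
$$
is a multiple of the unit matrix.

Given $F$, put $u=\theta\mathcal L'F$ and $\delta=\|(1-\theta\mathcal L)F\|+R^{-1/5}\|F\|$. The scalar function $u$ is defined on all of $\mathbb R^2$, and $\nabla^ju\preceq R^{-j}\|F\|$. Moreover
$$
F=u+O_*(\delta),\qquad u=\theta\mathcal L'u+O_*(\delta).
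$$

We now evaluate $\mathcal L'u$. An angular derivative costs at most $O_*(1+|k|)$, so (2.6) replaces the sum by an integral with error $O_*(R^{-2/5})\|F\|$. Put $c=(R+x)n$. We freeze the smooth factors at $x=0$, replace $|c+k|$ by $R+x+k\cdot n$, and remove the cutoff. This costs $O_*(R^{-1/5})\|F\|$. The $x$-integral is then done by residues, and we obtain
$$
u(p)=\theta\,\mathbf 1[\epsilon\ne\epsilon']\oint\frac{\pi R\,s(p-Rn)}{\Gamma}\;\frac{u(Rn)}{1-i\epsilon\,k\cdot n/(2\Gamma)}\,d\vartheta+O_*(\delta).\tag{2.10}
$$

It suffices to solve this on the circle $|p|=R$. There, by (2.8), the first fraction is a symmetric Markov kernel $\mathcal K$, bounded below by a positive constant. If $\epsilon=\epsilon'$ there is nothing to solve. Otherwise let $c_0>0$ be a small constant.

- If $|k|\ge\min(1,c_0\Gamma)$, the integral operator in (2.10) has norm at most $1-c\min(1,\Gamma^{-2})$ for some constant $c>0$.
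- In the remaining case $\theta\le0$, and the operator is $\theta\mathcal K+O(c_0)$. The inverse of $1+|\theta|\mathcal K$ is bounded, because $\mathcal K$ fixes constants and strictly contracts functions of mean zero.

In all cases $u\preceq\delta$. Hence $\|F\|\preceq\delta$, and the term $R^{-1/5}\|F\|$ can be absorbed. ∎

### 2.4 A local law

Let $V$ be admissible and $H=\sigma\cdot p+V$. Let $G=(H-z)^{-1}$, with $|z-R|\le R^{-1/2}$ and $\eta=\operatorname{Im}z\ge1/R$. Define $T$ by $G=M-MTM$, and put
$$
Y=1-MT=GM^{-1},\quad\tilde Y=1-TM,\quad\Phi=\mathcal S[MTM],\quad\Psi=(R\eta)^{-1/2}.
$$
Then $T=(V+\Sigma+R-z)Y$, and a variation of $V$ gives $\delta T=\tilde Y\,\delta V\,Y$. By Lemma 2,
$$
Z:=VY+\mathcal S[G]Y=T-\Phi+\Phi MT+(r+z-R)Y.\tag{2.11}
$$
Along the diagonal $b=p+k$, the map $T\mapsto\Phi$ is $\mathcal L_k^{++}$.

For the covariance (2.3) and a function $F$ of $V$, Gaussian integration by parts gives
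$$
\mathbb E[Z_{py}F]=\sum_{q\ne0}s(q)\,\mathbb E\big[\sigma_\mu Y_{p-q,y}\,\partial_{\mu,q}F\big].\tag{2.12}
$$
Here $\partial_{\mu,q}$ is the complex linear derivative in the direction $\delta V_{db}=\sigma_\mu\mathbf 1[d=b-q]$.

For general admissible $V$ there is a correction to (2.12). It is bounded by $CR^{-1/2}$ times the sums in (2.12) and in $\mathbb E[(\mathcal S[G]Y)_{py}F]$, taken with absolute values inside and with $q=0$ allowed.

**Proposition 4.** *There is an absolute $C_0$ such that*
$$
\|T\|_{\max}\preceq\Psi,\qquad\|T\|_{\max}\le1,
$$
*simultaneously for all $z$ with $|z-R|\le R^{-1/2}$ and $\eta\ge\eta_0:=Q^{C_0}/R$. Here $\|\cdot\|_{\max}$ is the largest modulus of an entry.*

*Proof.* Fix $z$ and a number $\Theta\in[\Psi,1]$. Suppose first that $\|T\|_{\max}\le2\Theta$. The Ward identity gives $\eta Y^*Y\le(M^*)^{-1}(\operatorname{Im}G)M^{-1}$. Since $M_p$ is normal, the diagonal blocks on the right are $\operatorname{Im}\Sigma+O(\Theta)$. The same argument applies to $\tilde Y\tilde Y^*$. Thus
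$$
\sum_c|Y_{cy}|^2+\sum_c|\tilde Y_{xc}|^2\preceq1/\eta.\tag{2.13}
$$

Fix $p,y$ and define
$$
\mathcal DF=\sum_{q,b}s(q)\,|Y_{p-q,y}|\,\Big|\frac{\partial F}{\partial V_{b-q,b}}\Big|.
$$
For any entry of $T$, and likewise for its conjugate,
$$
\mathcal DT_{xx'}\le C\sum_{q,b}s(q)\,|Y_{p-q,y}|\,|\tilde Y_{x,b-q}|\,|Y_{bx'}|\preceq\Psi^2+\Theta^3.\tag{2.14}
$$
Indeed, if one of the three factors is a diagonal block, only one summation remains. Cauchy–Schwarz and (2.13) then give $\Psi^2$. If none is diagonal, (2.7) gives $\Theta^3$.

By (2.4), (2.7) and (2.11), each entry of $Z$ is a quadratic polynomial in the entries of $T$ whose coefficients have absolute sum $O_*(1)$. So $\mathcal DZ\preceq\Psi^2+\Theta^3$ as well.

The Lipschitz cutoff $\chi=\min\{1,(2-\|T\|_{\max}/\Theta)_+\}$ satisfies $\mathcal D\chi\preceq\Psi+\Theta^2$. Let $\xi$ be an entry of $Z_{py}$, and take $F=\chi^{2m}\xi^{m-1}\bar\xi^m$ in (2.12). The correction for admissible $V$ is absorbed, since $R^{-1/2}\le\Psi$. We get
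$$
\mathbb E|\chi\xi|^{2m}\preceq(\Psi^2+\Theta^3)\,\mathbb E|\chi\xi|^{2m-2}+(\Psi+\Theta^2)\,\mathbb E|\chi\xi|^{2m-1},
$$
with a power of $Q$ independent of $m$. The inequalities of Hölder and Markov give $\chi\xi\preceq\Psi+\Theta^{3/2}$.

By (2.7), the entries of $\Phi MT$ are $O_*(\Theta^2)$ when $\|T\|_{\max}\le\Theta$. We now solve (2.11) by Lemma 3. Outside a negligible event,
$$
\|T\|_{\max}\le\Theta\quad\Longrightarrow\quad\|T\|_{\max}\le Q^C(\Psi+\Theta^{3/2}).\tag{2.15}
$$
Choose $\Theta=4Q^C\Psi$. If $C_0$ is large, then $\Theta\le 1$ and the right side of (2.15) is at most $\Theta/2$.

To establish the hypothesis of (2.15), replace $H$ by $\sigma\cdot p+\sqrt\theta\,V-(1-\theta)\Sigma$ for $0\le\theta\le1$, keeping the same $M$. Since $\operatorname{Im}\Sigma\ge0$, (2.13) still holds. On the right of (2.11), $\Phi$ and $r$ acquire a factor $\theta$. Thus (2.15) holds for each $\theta$.

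At $\theta=0$ we have $\|T\|_{\max}\le2R^{-1/2}\le\Theta/2$. Also $T$ is Lipschitz in $(\sqrt\theta,z)$, with a constant polynomial in $R$. A union bound over a fine grid, followed by continuity in $\theta$, proves the claim at $\theta=1$. ∎

Let $E_j,\psi_j$ be the eigenvalues and orthonormal eigenvectors of $H$. Proposition 4 gives $(\operatorname{Im}G)_{pb}\preceq h(p)h(b)$, and hence $\operatorname{tr}\operatorname{Im}G\preceq R$. Within distance $R^{-1/2}/4$ of $R$ we therefore have
$$
|\psi_j(p)|\preceq R^{-1/2}h(p),\qquad\#\{j:E_j\in I\}\preceq1+R|I|\quad\text{for intervals }I.\tag{2.16}
$$

### 2.5 A selection rule

Now fix
$$
z_1=R+i\eta_1,\qquad\eta_1=R^{-15/16},
$$
so that $\Psi=R^{-1/32}$. Write $T^+=T(z_1)$ and $T^-=T(z_1)^*$.

A *monomial* of degree $n$ is a product of $n$ scalar entries of $T^\pm$. A factor from the block $T^\pm_{pb}$ has a *row leg* at momentum $p$ and a *column leg* at momentum $b$. The *charge* $\nu(p)$ of a monomial is the number of its row legs at $p$ minus the number of its column legs at $p$. The monomial is *unbalanced* if $\nu\not\equiv0$.

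**Proposition 5.** *Every unbalanced monomial $F$ of degree at most $16$ satisfies $\mathbb EF\preceq R^{-1/2}$.*

*Proof.* Let $\beta_n$ be the maximum of $|\mathbb EF|$ over unbalanced monomials of degree $n$. Proposition 4 gives $\beta_{16}\preceq R^{-1/2}$. It is therefore enough to prove, for $n<16$,
$$
\beta_n\preceq\beta':=\beta_{n+1}+R^{-1/2}.\tag{2.17}
$$

*Expansion at a leg.* Choose a row leg $\ell$ of a monomial $F$ of degree $n$. Suppose that it belongs to a factor $T^+_{py}$; for $T^-$ one uses $\bar z_1$ and $M^*$ instead. We substitute for this factor from (2.11) and apply (2.12).

The term $(r+z_1-R)Y$ and the correction to (2.12) contribute $O_*(R^{-1/2})$. So does the unit matrix in $Y_{p-q,y}=(1-MT)_{p-q,y}$. To see this, undo the integration by parts: that term is the expectation of $V_{py}=O_*(R^{-1/2})$ times the other factors.

In the remaining part of (2.12), we differentiate each of the other factors, using
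$$
\delta T=\delta V-\delta V\,MT-TM\,\delta V+TM\,\delta V\,MT.\tag{2.18}
$$
The first term fixes $q$ and contributes $O_*(1/R)$. Collecting the rest, we find
$$
\mathbb EF=\sum_{\ell'\ne\ell}\mathcal R_{\ell\ell'}F+\mathcal H_\ell F+O_*(R^{-1/2}).\tag{2.19}
$$

The *rungs* $\mathcal R_{\ell\ell'}$ come from $\Phi$ and from the two middle terms of (2.18). A rung moves $\ell$ from $p$ to $p-q$. It moves $\ell'$ from its momentum $x$ to $x-q$ if $\ell'$ is a column leg, and to $x+q$ if it is a row leg. It attaches $\sigma_\mu M^\pm$ to a moved row leg and $M^\pm\sigma_\mu$ to a moved column leg. The expectation is then summed over $q\ne0$ with weight $s(q)$. By (2.4), with the upper sign for a column leg,
$$
\mathcal R_{\ell\ell'}F\preceq B(p\mp x)/R.\tag{2.20}
$$

The term $\mathcal H_\ell F$ comes from $\Phi MT$ and from the last term of (2.18). It is a sum over $q\ne0$ and $b$ of expectations of monomials of degree $n+1$. Their coefficients are $O_*(s(q)h(p-q)h(b-q)h(b))$, and their charges are
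$$
\nu+\delta_{p-q}+\delta_b-\delta_{b-q}-\delta_p .
$$
If $b=p$ the charge is unchanged. Otherwise the four added terms do not cancel each other, so the new charge vanishes for at most two pairs $(q,b)$. Each such pair has weight $O_*(1/R)$. By (2.7),
$$
\mathcal H_\ell F\preceq\beta'\ \text{ if $F$ is unbalanced},\qquad\mathcal H_\ell F\preceq1\ \text{ always}.\tag{2.21}
$$

*Summation of a ladder.* We claim that
$$
\mathcal R_{\ell\ell'}F\preceq\beta'\quad\text{unless $\ell'$ is a column leg at the same momentum as $\ell$}.\tag{2.22}
$$

Suppose first that $\ell'$ is a column leg at $p+k$, with $k\in\mathbb Z^2\setminus\{0\}$. Let $f(c)$ be the expectation of $F$ with $\ell,\ell'$ moved to $c,c+k$. We regard it as a matrix in the spinor indices of these two legs. The rung to be bounded is an entry of $(\mathcal Lf)(p)$, with $\mathcal L=\mathcal L_k^{\epsilon\epsilon'}$.

Apply (2.19) for every $c$. It gives $f=\mathcal Lf+e$, where by (2.20) and (2.21)
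$$
e(c)\preceq\beta'+\frac1R\sum_{x,\pm}B(c\pm x).
$$
Here $x$ runs over the momenta of the other legs. The monomial can be balanced only if $c$ equals one of these $x$, and that case is covered because $B(0)\ge R$.

By (2.4) and (2.5), $\|\mathcal Le\|\preceq\beta'$. Since $(1-\mathcal L)\mathcal Lf=\mathcal Le$, Lemma 3 gives $\|\mathcal Lf\|\preceq\beta'$.

Next suppose that $\ell'$ is a row leg at $k-p$. We move the two legs to $c$ and $k-c$, and define $f(c)$ as before. We have
$$
\sigma_\mu^T=-\sigma_2\sigma_\mu\sigma_2,\qquad(M_x^\pm)^T=\sigma_2M^\pm_{-x}\sigma_2 .
$$
Hence the rung acts on $f\sigma_2$ as $-\mathcal L_{-k}^{\epsilon\epsilon'}$. The minus sign reflects that a vector potential is odd under time reversal. The preceding argument now works for every $k$, by Lemma 3 with $\theta=-1$. This proves (2.22).

*Conclusion.* Let $F$ be unbalanced. Its total charge is zero, so $\nu(p)>0$ for some $p$. Expand at a row leg at $p$. By (2.21) and (2.22), every term in (2.19) is $O_*(\beta')$, except for rungs with a column leg at $p$.

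Such a rung is a combination, of total weight $O_*(1)$, of monomials with the same charge and one fewer column leg at $p$. Induction on the number of these legs proves (2.17). ∎

### 2.6 Overlaps of eigenfunctions

Let $\tilde V=\sigma_1\tilde v_1+\sigma_2\tilde v_2$. Here $\tilde v_1,\tilde v_2$ are independent Hermitian Gaussian matrices on $\ell^2(\mathcal P)$, with independent entries of variance $s(p-c)$ that are circular off the diagonal. Let $\mathcal X$ be the tensor (2.3) minus $\mathbb E\,\tilde V\otimes\tilde V$. Then $\mathcal X=\mathcal X'+\mathcal X''$, where:

- $\mathcal X'$ has the entries $s(q)\,\sigma_\mu\otimes\sigma_\mu$ at $(p,c;d,b)=(p,p-q;b-q,b)$, for $q\ne0$ and $b\ne p$;
- $\mathcal X''$ has the entries $-s(0)\,\sigma_\mu\otimes\sigma_\mu$ at $p=c=d=b$.

For the eigenvectors of $H$ with any admissible $V$, put
$$
X_{ijkl}=\langle\psi_i\otimes\psi_k,\mathcal X\,\psi_j\otimes\psi_l\rangle .
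$$
Let $J=\{j:|E_j-R|\le\eta_1\}$, and let $X_{\max}$ be the maximum of $|X_{ijkl}|$ over $J^4$. The two covariances being compared have natural size $1/R$. Their difference is smaller.

**Lemma 6.** $\ \mathbb EX_{\max}\preceq R^{-9/8}$.

*Proof.* By (2.16), $\mathcal X''$ contributes $O_*(R^{-2})$.

Put $N=\operatorname{Im}G(z_1)$. The spectral projection onto $J$ is at most $2\eta_1N$, so
$$
\sum_{J^4}|X'_{ijkl}|^2\le(2\eta_1)^4\operatorname{tr}\big(N^{\otimes2}\mathcal X'N^{\otimes2}\mathcal X'^*\big).\tag{2.23}
$$
The trace is a sum over two quadruples of momenta, joined by four entries of $N$. Insert $N=\operatorname{Im}M-\operatorname{Im}(MTM)$. Each quadruple then carries the weight $s(q)h(p)h(p-q)h(b-q)h(b)$. These weights sum to $O_*(R)$ by (2.4) and (2.5). With one momentum fixed, they sum to $O_*(1)$ by (2.7).

A term containing $\operatorname{Im}M$ ties a momentum of the second quadruple to one of the first. Such terms contribute $O_*(R)$.

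The other terms are monomials of degree four. Since $q\ne0$ and $b\ne p$, they are unbalanced unless the second quadruple is a permutation of the first. The balanced terms contribute $O_*(1)$. By Proposition 5, the unbalanced terms have total expectation $O_*(R^2R^{-1/2})$.

The expectation of (2.23) is thus $O_*(\eta_1^4R^{3/2})=O_*(R^{-9/4})$. ∎

*Proof of Theorem 1(ii).* Let $U$ be the shift of momentum by a fixed $k\in\mathbb Z^2\setminus\{0\}$. Consider
$$
\operatorname{tr}(NUNU^*)=\sum_{p,b}\operatorname{tr}(N_{pb}N_{b-k,p-k}).
$$
The terms with $p\ne b$ are unbalanced, and those with $p=b$ sum to $O_*(R)$. The expectation is therefore $O_*(R^{3/2})$. Since $\|N\|\le1/\eta_1$,
$$
\mathbb E\|\eta_1^2NUN\|^2\le\eta_1^2\,\mathbb E\operatorname{tr}(NUNU^*)\preceq R^{-3/8}.
$$
By the resolvent comparison in section 2.1, $\|\eta_1^2NUN\|\to0$ in probability for $KD$ as well.

Any normalized eigenfunction with eigenvalue within $\eta_1$ of $R$ obeys $|\langle\psi,U\psi\rangle|\le4\eta_1^2\|NUN\|$. This window contains $|x_j|\le g^{-1/20}$. Approximating $f$ by trigonometric polynomials completes the proof. ∎

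### 2.7 Universality

We now prove Theorem 1(i). Let $V$ have the covariance (2.3), and let $\tilde V$ be independent of it. Put $s_0=\min_{|q|\le4R}s(q)$, and define $\tau$ by
$$
t:=\varrho^2s_0\tau=Q^{C_1}.
$$
We take $C_1$ so large that Proposition 4 gives $\|T\|_{\max}\sum_p|M_p|^2=o(R)$ whenever $R\eta\ge t/Q$. Since $\tau\preceq1/R$, the random part of
$$
H_\theta=\sigma\cdot p+\sqrt{1-\theta}\,V+\sqrt\theta\,\tilde V,\qquad0\le\theta\le\tau,
$$
is admissible.

**Step 1: $H_0$ and $H_\tau$ have the same local limit.** Fix $0\le f_0\in C_c^\infty(\mathbb R)$. Put $f(E)=f_0(\varrho(E-R))$ and $\mathcal O=\exp(-\operatorname{tr}f(H_\theta))$. Gaussian interpolation and second order perturbation theory give
$$
\frac d{d\theta}\mathbb E\mathcal O=-\frac12\,\mathbb E\,\mathcal O\sum_{i,j}\Big[f'(E_i)f'(E_j)X_{iijj}-\frac{f'(E_i)-f'(E_j)}{E_i-E_j}X_{ijji}\Big].\tag{2.24}
$$
The quotient means $f''(E_i)$ when $E_i=E_j$. By (2.16), the terms with $i,j\in J$ sum to $O_*(R^2X_{\max})$.

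For the other terms it suffices, by symmetry, to take $E_i\in\operatorname{supp}f$ and $j\notin J$. Put $\eta'=R^{-31/32}$ and $z'=E_i+i\eta'$. Then
$$
\sum_j\frac{X_{ijji}}{E_j-z'}=\sum_{p\ne b}\psi_i(p)^*\,\mathcal S[G(z')]_{pb}\,\psi_i(b)+O_*(1/R)\preceq R^{-1/64}.\tag{2.25}
$$
Only off-diagonal blocks of $G$ occur in the displayed sum, so the last bound follows from Proposition 4, (2.16) and Lemma 1.

Furthermore, $X_{ijji}$ is the difference of two variances. It is therefore real, and bounded in modulus by their sum. The same estimates then give
$$
\sum_j|X_{ijji}|\,\frac{\eta_1}{(E_j-R)^2+\eta_1^2}\preceq\frac1R\sum_qs(q)B(q)^2\preceq1.\tag{2.26}
$$
For $j\notin J$,
$$
\Big|\frac1{E_j-E_i}-\operatorname{Re}\frac1{E_j-z'}\Big|\le C\Big(\frac{\eta'}{\eta_1}\Big)^2\frac{\eta_1}{(E_j-R)^2+\eta_1^2}.
$$
The terms $j\in J$ in (2.25) sum to $O_*(RX_{\max})$. Combining these facts,
$$
\sum_{j\notin J}\frac{X_{ijji}}{E_j-E_i}\preceq R^{-1/64}+RX_{\max}.
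$$

Since $\sum_i|f'(E_i)|\preceq R$, Lemma 6 shows that (2.24) is $O_*(R^{1-1/64})$. Its integral over $[0,\tau]$ is $O_*(R^{-1/64})$. The Laplace functionals of the two point processes thus differ by $o(1)$.

**Step 2: $H_\tau$ has sine statistics.** Let $\mathcal B=\{p\in\mathcal P:\big||p|-R\big|\le R^{9/10}\}$. On $\ell^2(\mathcal B)$ define
$$
\Omega=\operatorname{diag}\Big(\frac{p_1+ip_2}{|p|}\Big),\qquad\iota=\frac1{\sqrt2}\binom1\Omega .
$$
Thus $\iota$ is an isometry onto the plane waves of positive energy with momenta in $\mathcal B$.

The lower left spinor block of $\sqrt\tau\,\tilde V$ has independent complex Gaussian entries. On $\mathcal B\times\mathcal B$ their variances are at least $2\tau s_0$. We can therefore split off an independent summand $\Omega(W+iW')$, where $W,W'$ are independent GUE matrices with entry variance $\tau s_0$. Displaying only $W$, we have
$$
H_\tau=H^\circ+\iota W\iota^*-\sigma_3\iota W\iota^*\sigma_3 .\tag{2.27}
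$$
Here $H^\circ$ is independent of $W$, and its random part is admissible.

The Gaussian series inequality [24] gives $\|X\|\preceq\|\mathbb EX^2\|^{1/2}$ for a centered Gaussian Hermitian matrix $X$ of dimension polynomial in $R$. Hence the random parts of $H_\tau$ and $H^\circ$ have norm $O_*(R^{1/2})$, and $\|W\|\preceq R^{-1/20}$.

Let $\mathcal F_\tau(z)$ and $\mathcal F^\circ(z)$ be the Schur complements of $H_\tau-z$ and $H^\circ-z$ on the range of $\iota$, for $|z-R|\le1$. By a Neumann series, the resolvents of the eliminated blocks have norm $O(R^{-9/10})$. On the range of $\sigma_3\iota$, where the free energy is near $-R$, they have norm $O(1/R)$. With the Hermitian matrix $\mathcal A=\mathcal F^\circ(R)$, the resolvent identity gives
$$
\mathcal F^\circ(z)=\mathcal A-(z-R)\big(1+O_*(R^{-4/5})\big),\qquad
\mathcal F_\tau(z)=\mathcal F^\circ(z)+W+O_*(R^{-21/20}).\tag{2.28}
$$

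For real $E$ near $R$, the number of eigenvalues of $H_\tau$ below $E$ is a constant plus the number of negative eigenvalues of $\mathcal F_\tau(E)$. By (2.28), the eigenvalues of $\varrho(H_\tau-R)$ in a bounded interval therefore agree up to $o(1)$ with those of $\varrho\mathcal A+\varrho W$. The matrix $\varrho W$ is an independent GUE matrix with entry variance $t\to\infty$.

It remains to compute the Stieltjes transform of $\varrho\mathcal A$. Let $z=R+\omega/\varrho$, with $\omega/t$ in a compact subset of the upper half-plane. We have $\mathcal F^\circ(z)^{-1}=\iota^*(H^\circ-z)^{-1}\iota$. By the Ward identity, its squared Hilbert–Schmidt norm is $O_*(R^2)$. So (2.28), Proposition 4 and the choice of $C_1$ give
$$
\operatorname{tr}(\varrho\mathcal A-\omega)^{-1}
=\frac{\operatorname{tr}\mathcal F^\circ(z)^{-1}}\varrho+o(1)
=\frac1{2\pi R}\sum_{p\in\mathcal B}\frac1{|p|-R-\Sigma(p)}+o(1)
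=i\pi+o(1).
$$
In the last equality, $\Sigma(p)$ is replaced by $\Sigma_*$ and the sum by an integral, as in Lemma 2.

Lemma 7 of appendix B, applied conditionally on $H^\circ$, now gives the sine process. This completes the proof of Theorem 1. ∎

## 3 The Schwinger Model with Many Flavors

Consider two-dimensional QED on the torus with $N_f$ massless flavors and field strength $F$:
$$
\mathcal Z=\int dA\;(\det D)^{N_f}\exp\Big(-\frac1{2e^2}\int F\,P(-\Delta/\mu^2)\,F\Big),\qquad\mu^2=\frac{N_fe^2}\pi .\tag{3.1}
$$
Here $P$ is a fixed polynomial that is positive on $[0,\infty)$. The choice $P=1$ is the Maxwell action.

We use the standard exact solution [4,25] as the definition of this measure. Sectors with nonzero flux have zero modes and carry no weight. In the remaining sector $D$ is gauge equivalent to (2.1), and its gauge invariant determinant is
$$
\det D=\det D_0\cdot\exp\Big(-\frac1{2\pi}\int|\nabla\phi|^2\Big).
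$$
Thus $\phi$ is Gaussian and independent of the holonomy $a$. In units where $\mu=1$, its covariance is (2.2) with
$$
g=\frac\pi{N_f},\qquad S(u)=\frac1{1+uP(u)}.
$$
Theorem 1 holds along every sequence of holonomies, and hence uniformly in $a$. We may therefore integrate over $a$. Halving $\kappa$ to absorb constants, we obtain the following result.

**Theorem 2.** *There is an absolute $\kappa>0$ with the following property. Fix $P$ and $\lambda_+$, and let $N_f\to\infty$ with*
$$
N_f^{1-\kappa}\le\mu L\le N_f^{1+\kappa},\qquad N_f^{-\kappa}\le\lambda/\mu\le\lambda_+ .
$$
*Then, under the unquenched measure (3.1), the points $\frac{\lambda L^2}{2\pi}(\lambda_j-\lambda)$ converge in law to the sine process. The corresponding eigenfunctions are equidistributed in the sense of Theorem 1(ii).*

For example, take $\mu L=N_f^{1+\kappa}$ and $\lambda=\mu N_f^{-\kappa/2}$. Then $\lambda/\mu\to0$, while the side of the torus is of order $N_f^{\kappa/2}$ mean free paths.

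## 4 Conclusions

We have shown that random matrix statistics arises in a continuum gauge theory with dynamical quarks and no chiral condensate. In the joint limit of Theorem 2, the local correlations do not depend on the polynomial $P$ in the gauge action. The mechanism is that only the homogeneous diffuson is massless, which forces the selection rule of Proposition 5. No assumption on symmetry breaking enters.

The result has three limitations. First, $\kappa$ is small, because each step loses a power of the ratio of $L$ to the mean free path. In particular we do not treat $L\to\infty$ at fixed $N_f$. Second, the lowest eigenvalues lie outside our range, so the multicritical conjecture of [3] is not decided here. Third, the bound (2.7) rests on the geometry of circles in the plane. Three- and four-dimensional theories would need a further idea.

## Appendix A: Sums over the Energy Shell

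*Proof of Lemma 1.* All the weights vary by bounded factors over unit distances, so we may estimate integrals instead of sums. Call $c$ *near* if $\big||c|-R\big|\le R/2$, and *far* otherwise. For far points, $h(c)\le C/(R+|c|)$. The integral of $h$ over the near points in any disc of radius $d\ge1$ is $O_*(\min(d,R))$.

In the first sum of (2.4), near points contribute $O_*(gR)$ and far points $O(gK)$.

In the second sum, the terms in which $c$ or $c+k$ is far contribute $O_*(1)$. For the others we use a dyadic decomposition. Consider two annuli of radius $R$ and half-widths $1\le u_1\le u_2\le R/2$, with centers a distance $|k|$ apart. It suffices to show that their intersection has area $O(u_1u_2B(k))$. There are three cases.

- If $|k|\le10u_2$, the area is $O(Ru_1)$.
- Otherwise, if $\big||k|-2R\big|\le10u_2$, the cosine of the angle with $k$ is confined to an interval of length $O(u_2/R)$. The area is then $O(u_1\sqrt{Ru_2})$.
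- In the remaining case the annuli are disjoint, or they cross at angles whose sine is of order $(|k|/R)\sqrt{(2R-|k|)/R}$. The area is at most $Cu_1u_2$ divided by this sine.

Each case gives the required bound.

In the first sum of (2.5), the constant part of $B$ is covered by (2.4). So are all points with $|c-x|>4R$. The other far points contribute at most $CgR^{-1}\int_{|k|\le4R}B\preceq1$.

For near points, the term $R/(1+|c-x|)$ is handled by the bound on discs, summed dyadically. For the last term of $B$, let $1\le u\le R/4$. The condition $\big||c-x|-2R\big|\le u$ forces $|x|\asymp R$, and confines the polar angle of $c$ to a set of measure $O(\sqrt{u/R})$. This cancels the factor $\sqrt{R/u}$ on each dyadic scale.

The second bound in (2.5) follows by radial integration of $B^2$, together with $\sum_qs(q)\preceq gK^2\preceq R$.

Finally, (2.6) follows from Poisson summation. For $m\in\mathbb Z^2\setminus\{0\}$ we have $\hat F(m)=(2\pi|m|)^{-4}\widehat{\Delta^2F}(m)$. By van der Corput's lemma, the integral of $e^{-2\pi ir|m|\cos(\vartheta-\vartheta_0)}$ over any arc is $O(R^{-1/2})$. Integrate by parts in $\vartheta$, integrate against $r\,dr$, and sum over $m$. ∎

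## Appendix B: A Small Gaussian Component

The following is a variant of the saddle point arguments in [22,23]. We give the proof because our hypothesis concerns only one scale.

**Lemma 7.** *Let $t\to\infty$, and let $A_t$ be Hermitian matrices of arbitrary finite size. Suppose that $m(z)=\operatorname{tr}(A_t-z)^{-1}$ satisfies $m(t\zeta)\to i\pi$ locally uniformly for $\operatorname{Im}\zeta>0$. Let $W$ be a GUE matrix with entry variance $t$. Then the eigenvalues of $A_t+W$ converge in law to the sine process.*

*Proof.* Let $a_j$ be the eigenvalues of $A_t$, and put $f(z)=z^2/2t+\sum_j\log(z-a_j)$. By [22], the eigenvalues of $A_t+W$ are determinantal with kernel
$$
K_t(x,y)=\frac1{(2\pi i)^2t}\oint dz\int dw\;\frac{e^{f(w)-f(z)+(zx-wy)/t}}{w-z}.
$$
The $z$-contour surrounds the $a_j$ counterclockwise, and $w$ runs up a vertical line to its right.

We have $f'(z)=z/t-m(z)$. By Hurwitz's theorem there is a critical point $z_0=t(i\pi+o(1))$. Move the $w$-line through $z_0$ and $\bar z_0$. Deform the $z$-contour into the rays $z_0+re^{i\pi/8}$ and $z_0+re^{7i\pi/8}$, $r\ge0$, and their conjugates. The residue at $w=z$ contributes
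$$
\frac1{2\pi it}\int_{\bar z_0}^{z_0}e^{z(x-y)/t}\,dz\longrightarrow\frac{\sin\pi(x-y)}{\pi(x-y)}.
$$

On the rays, $tm'(z)\to0$ uniformly. For $r\le\Lambda t$ with $\Lambda$ fixed, this follows from the hypothesis. For $r>\Lambda t$, put $z'=z_0+i\Lambda t$. Then $|z'-a_j|\le C|z-a_j|$, so
$$
|m'(z)|\le C\,\frac{\operatorname{Im}m(z')}{\operatorname{Im}z'}\le\frac C{\Lambda t}.
$$
Hence $f''=(1+o(1))/t$ on the rays, and $\operatorname{Re}(f(z)-f(z_0))\ge r^2/4t$.

On the vertical line, $\operatorname{Re}f(w)$ is a concave function of $(\operatorname{Im}w)^2$. Also $f''=(1+o(1))/t$ for $|w-z_0|\le t$. It follows that
$$
\operatorname{Re}(f(w)-f(z_0))\le-c\,(|\operatorname{Im}w|-\operatorname{Im}z_0)^2/t.
$$

The contours cross transversally. The remaining double integral, with its prefactor $1/t$, is therefore $O(t^{-1/2})$ for bounded $x,y$. So the kernels converge locally uniformly, which implies convergence of the processes. ∎
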